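# Unanimity among Generalized Qualitative Probabilities: exponentially long rules and no finite first-order axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann's generalized qualitative probabilities are not closed under intersection. Their intersections, which describe a decider who hesitates between several of them, are characterized here for finite sets of states. On $n\ge 20$ states, every complete system of valid rules for these intersections, without auxiliary states or predicates, is shown to contain a rule with at least $2^{n/2}/n^5$ premises, while $3^n$ premises suffice. No finite set of first-order postulates characterizes the intersections, or the corresponding preferences among two-valued acts.

## 1 INTRODUCTION

In [Lehmann, 1996], Lehmann weakened the postulates of [Savage, 1954] so that a decider may be undecided between acts, and may consider one event negligible compared to another. He then described the resulting relations on events by four short conditions on a pre-order. These *generalized qualitative probabilities* (g.q.p.) combine de Finetti's qualitative probability with the ranked models of nonmonotonic logic.

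A familiar reason for being undecided is that one has several models in mind, and accepts only the comparisons on which they are unanimous. Lehmann remarks that this may lead outside his class, since an intersection of g.q.p.s need not be a g.q.p. He also asks what system of preferences should be attached to a given list of strict preferences. The cautious answer keeps what holds in all systems compatible with the list, and is again an intersection. One would therefore like to relax his conditions just enough to describe intersections.

For each of the two ingredients taken alone, this is easy. De Finetti's conditions of transitivity and additivity are rules with at most two premises, and pass to intersections. The conditional assertions true in all ranked models of a knowledge base are those derivable by the short rules of system P [Kraus *et al.*, 1990; Lehmann and Magidor, 1992]. We show that the combination behaves very differently, in three ways. Sets of states are finite throughout.

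- A complete system of valid rules for intersections of g.q.p.s on $n\ge20$ states needs a rule with at least $2^{n/2}/n^5$ premises, if it uses no auxiliary states or predicates. Since $3^n$ premises suffice, the required length is $2^{\Theta(n)}$ (Theorem 2). The lower bound also holds for strict comparisons and for preferences among two-valued acts (Theorem 5).

- Postulates with arbitrary quantifiers over events and two-valued acts do not help. Suppose finitely many first-order postulates hold for every decider who hesitates between finitely many non-standard probability measures. Then they have a finite model whose relation on events is not an intersection of g.q.p.s of any kind (Theorem 3).

- For universal postulates on events, such as those defining a g.q.p., hesitation between two measures already yields this conclusion (Theorem 4).

The closest earlier results concern numerical representation. Representability by a measure is characterized by an infinite scheme [Kraft *et al.*, 1959; Scott, 1964], and so is unanimity among ordinary measures [Alon and Lehrer, 2014]. Representability by one conditional probability is treated in [Coletti and Scozzafava, 2001]. Lower bounds for Scott's scheme are studied in [Fishburn, 1996]. The logics of comparative probability and of measurable majorities are not finitely axiomatizable [Ibeling *et al.*, 2023; Moss and Pedersen, 2026].

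Those results do not bear on our class, because a qualitative probability with no representing measure is still a g.q.p. The obstructions also differ in size. By the theorems of Farkas and Carathéodory, a weak comparison that follows from others for all ordinary measures on $n$ states follows from $n$ of them. We know of no earlier lower bound for intersections of g.q.p.s. Our general method, exhibiting a relation that is closed under all short rules but not under a long one, is the one used for conditional independence in [Studený, 1992].

## 2 UNANIMOUS PREFERENCES

Let $S$ be a finite non-empty set of states. Its subsets are the events. Two consequences, $0$ and the better one $1$, will be enough, so that every act is the indicator $1_A$ of an event. A *preference structure* gives a relation $\le_E$ on acts for each event $E$. The symmetric and strict parts of this relation are written $\sim_E$ and $<_E$. In this setting Lehmann's postulates read as follows, with $D$ and $E$ disjoint.

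(**Q1**) $\le_E$ is transitive.

(**Q2**) If $f$ and $g$ agree on $E$, then $f\sim_E g$.

(**Q3**) If $f\le_D g$ and $f\sim_E g$, then $f\le_{D\cup E}g$.

(**Q4**) If $f\le_{D\cup E}g$ and $f\sim_E g$, then $f\le_D g$, or the relations $\le_{D\cup E}$ and $\le_E$ coincide.

(**Q5**, **Q6**) $0\le_E1$ for every $E$. If $1\le_E0$, then $\le_E$ relates all acts. For some $E$, $1\not\le_E0$.

The *relation on events* of a preference structure is given by $A\le B$ iff $1_A\le_{A\cup B}1_B$. By [Lehmann, 1996, Section 3], under (Q1)–(Q6) it is a g.q.p., in the following sense.

**Definition 1** *A g.q.p. is a reflexive and transitive relation $\le$ on events such that:*

1. *if $D$ is disjoint from $A\cup B$ and $A\le B$, then $A\cup D\le B\cup D$;*
2. *if $D$ is disjoint from $A\cup B$ and $A\cup D\le B\cup D$, then $A\le B$ or $B\cup D\le D$;*
3. *if $A$ and $B$ are disjoint, $A\le B$ and $A\cup B\le A$, then $B\le\emptyset$;*
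4. *$\emptyset\le A$ for every $A$.*

By conditions 1 and 4, $A\subseteq B$ implies $A\le B$. We use this without mention.

A *numerical model* consists of an ordered partition $L_1,\dots,L_m$ of $S$ into levels and a positive real weight $\mu(s)$ for each state. If $L_i$ is the first level that $E$ meets, it sets
$$f\le_E g\iff\sum_{s\in E\cap L_i}\mu(s)\,(g(s)-f(s))\ge0 .$$
Given the empty event, all acts are indifferent. These are Lehmann's non-standard probability models on a finite set: let the probability of $s\in L_i$ be proportional to $\epsilon^i\mu(s)$, with $\epsilon$ infinitesimal, and compare conditional expectations up to infinitesimals. See [Halpern, 2010] for such translations.

The *unanimity* of a family of preference structures sets $f\le_E g$ iff all its members do. Its relation on events is the intersection of theirs.

For an example, take three states $w,u,x$. One model has a single level, with weights $1,1,2$. Another has $w$ alone on its first level, and gives $u$ and $x$ the weights $2$ and $1$. Both accept $\{u,w\}\le\{x,w\}$. The second rejects $\{u\}\le\{x\}$ and the first rejects $\{x,w\}\le\{w\}$. Their unanimity therefore violates condition 2. We ask what could replace that condition.

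**Definition 2** *A comparison is a pair of events, written $A\le B$. A set $K$ of comparisons entails $A\le B$ iff every g.q.p. that contains $K$ contains $A\le B$. In this case "from $K$ infer $A\le B$" is a valid rule, with $|K|$ premises. A set of valid rules on $S$ is complete iff every relation closed under them is an intersection of g.q.p.s.*

A relation is an intersection of g.q.p.s exactly when it contains all that it entails. So a set of valid rules is complete exactly when it derives every entailed comparison. Notice that we do not ask the rules to be instances of any uniform scheme.

## 3 CONES AND ENTAILMENT

It is convenient to code comparisons by vectors, as is customary for qualitative probabilities [Kraft *et al.*, 1959; Fishburn, 1996]. The *vector* of $A\le B$ is $1_B-1_A$, and that of $f\le_E g$ is $(g-f)1_E$. Let $T(U)=\{-1,0,1\}^U$. Vectors on $U$ are extended by zero when needed, and $e_s$ stands for $1_{\{s\}}$. We say that $v$ is *above* $w$ if $v(s)\ge w(s)$ for all $s$.

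**Definition 3** *A cone on $U$ is a set $C\subseteq T(U)$ that contains the non-negative vectors of $T(U)$, and contains $v+w$ whenever $v,w\in C$ and $v+w\in T(U)$. A state $s$ is null in $C$ if $-e_s\in C$, and an event is null in $C$ if all its states are. A cone is proper if it has no null state. It is pointed if $v,-v\in C$ implies $v=0$.*

Cones are closed under intersection, so every subset of $T(U)$ generates a cone.

**Lemma 1** *Let $C$ be a cone on $U$ and $N$ its set of null states.*

- *A vector of $T(U)$ above a member of $C$ is in $C$.*
- *An event $X\subseteq U$ is null iff $-1_X\in C$.*
- *The members of $C$ that vanish on $N$ form a proper cone on $U-N$, called the reduction of $C$. A vector of $T(U)$ is in $C$ iff its restriction to $U-N$ is in the reduction.*

**Proof:** As long as we stay in $T(U)$, we may add to a member of $C$ any $e_s$, and any $-e_s$ with $s\in N$. All three claims follow by changing coordinates one unit at a time. ∎

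We first build g.q.p.s from cones. A *layered model* consists of disjoint non-empty events $L_1,\dots,L_m$, with $m\ge1$, and a proper cone $C_i$ on each level $L_i$. Let $r(E)$ be the index of the first level that $E$ meets, or $\infty$ if there is none. The model accepts $f\le_E g$ iff, for every level $L_i$ with $i\le r(E)$, the restriction of $(g-f)1_E$ to $L_i$ is in $C_i$. Notice that this restriction is zero when $i<r(E)$. Numerical models are layered, with cones $\{v:\mu\cdot v\ge0\}$.

**Lemma 2** *A layered model satisfies (Q1)–(Q6), and its relation on events is a g.q.p.*

**Proof:** (Q2) is clear, and (Q1) and (Q3) follow by adding vectors. For (Q4), if $r(D)>r(E)$, then $\le_{D\cup E}$ and $\le_E$ coincide. Otherwise $r(D)=r(D\cup E)\le r(E)$, and we add the vectors of $f\le_{D\cup E}g$ and $g\le_E f$. Since the cones are proper, $1\le_E0$ holds iff $r(E)=\infty$. This gives (Q5) and (Q6).

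We check Definition 1 directly. Reflexivity and condition 4 are clear. By properness, $A\le B$ implies $r(B)\le r(A)$. So if $A\le B\le D$, both vectors lie in $C_i$ on each level up to $r(D)=r(A\cup D)$, and their sum shows that $A\le D$. Condition 1 holds since adjoining $D$ keeps the vector and does not increase $r$.

For condition 2, $B\cup D\not\le D$ implies $r(B)\le r(D)$. Then $r(A\cup B\cup D)=r(A\cup B)$, and $D$ may be removed. For condition 3, $A\le B$ gives $r(A\cup B)=r(B)$. If this were finite, $A\cup B\le A$ would contradict properness. Hence $r(B)=\infty$ and $B\le\emptyset$. ∎

In the other direction, a g.q.p. leaves a cone on each event. Intuitively, the null states of this cone are those that make no difference given the event.

**Lemma 3** *For every g.q.p. $\le$ and every event $U$ there is a cone $C_U$ on $U$ such that, for all $A,B,X\subseteq U$:*

*(a) $X$ is null in $C_U$ iff $U\le U-X$;*

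*(b) if $A\le B$, then $1_B-1_A\in C_U$;*

*(c) if $1_B-1_A\in C_U$, then $A\le B$ or $A\cup B$ is null in $C_U$.*

**Proof:** Write $A\sqsubseteq B$ for $U-(B-A)\le U-(A-B)$. This depends only on $1_B-1_A$, and we let $C_U$ be the set of vectors for which it holds. Call $X$ *small* if $U\le U-X$, that is, if $-1_X\in C_U$. Subsets of small events are small.

With $Z=U-(A\cup B)$, the relation $A\sqsubseteq B$ reads $A\cup Z\le B\cup Z$. Condition 1 gives (b). If $A\sqsubseteq B$ and $A\not\le B$, condition 2 gives $B\cup Z\le Z$. Adjoining $A-B$ to both sides, we get
$$U\le(A-B)\cup Z\le A\cup Z\le B\cup Z\le Z .$$
So (c) holds with "small" in place of "null".

Next, the union of two small events $X,Y$ is small. We may take them disjoint. Put $Z=U-(X\cup Y)$. Since $X$ is small, $(X\cup Z)\cup Y\le Z\cup Y$. By condition 2, either $X\cup Z\le Z$ or $Z\cup Y\le Y$. In the first case $U\le U-Y=X\cup Z\le Z$. In the second case $U\le Z\cup Y\le Y$, and also $Y\le U\le U-Y$. Condition 3 then gives $U-Y\le\emptyset$, whence $U\le\emptyset\le Z$.

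Now $\sqsubseteq$ is transitive. Let $A\sqsubseteq B\sqsubseteq D$. If $A$ is small, then $U-(D-A)\le U\le U-(A-D)$, as required. Suppose $A$ is not small. If $B$ were small, $U\le U-(B-A)\le U-(A-B)$ would make $A-B$ small, and then $A$ would be small. So $B$ is not small either. Therefore $A\le B\le D$, and $A\sqsubseteq D$ by (b).

Finally, $C_U$ contains the non-negative vectors, by (b). Let $v,w\in C_U$ and $v+w\in T(U)$. At each state the numbers $0$, $v(s)$, $v(s)+w(s)$ differ pairwise by at most one, so a common shift puts them in $\{0,1\}$. This yields events with $v=1_B-1_A$ and $w=1_D-1_B$, and transitivity gives $v+w\in C_U$. Thus $C_U$ is a cone, and by Lemma 1 "small" means "null". ∎

We can now describe entailment. Let $K_U$ be the set of vectors of those comparisons of $K$ whose two events are contained in $U$. The peeling of levels in the proof is in the spirit of [Pearl, 1990; Lehmann and Magidor, 1992].

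**Theorem 1** *On a finite set of states, $K$ entails $A\le B$ iff there is an event $U\supseteq A\cup B$ such that*

1. *$1_B-1_A$ is in the cone on $U$ generated by $K_U$, and*
2. *$U$ is null in the cone on $U$ generated by $K_U$ and $-1_{A\cup B}$.*

**Proof:** Suppose $U$ exists, and let $\le$ be a g.q.p. containing $K$. By Lemma 3, $C_U$ contains $K_U$, and hence $1_B-1_A$. So either $A\le B$ or $A\cup B$ is null in $C_U$. In the latter case $U$ is null in $C_U$, and $A\le U\le\emptyset\le B$.

Suppose no such $U$ exists. Let $U_1=S$. Let $C_i$ be the cone on $U_i$ generated by $K_{U_i}$ and $-1_{A\cup B}$, and let $U_{i+1}$ be its set of null states. These events decrease and contain $A\cup B$. Let $m$ be the least index with $U_{m+1}=U_m$. Then $U_m$ has property 2, so it lacks property 1.

Replace $C_m$ by the cone on $U_m$ generated by $K_{U_m}$ alone, which does not contain $1_B-1_A$. The reductions of $C_1,\dots,C_m$ form a layered model. If the first level met by a comparison of $K$ is the $i$-th, then its events lie in $U_i$ and its vector lies in $C_i$. The model thus accepts all of $K$. The event $A\cup B$ meets no level before the last, and by Lemma 1 the restriction of $1_B-1_A$ to the last level is not in its cone. The model rejects $A\le B$, and Lemma 2 concludes. ∎

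For instance, on five states, the comparisons
$$\{a,b\}\le\{c,x\},\qquad\{c\}\le\{a,x\},\qquad\{c\}\le\{b,x\},\qquad\{u,c\}\le\{x,c\}$$
entail $\{u\}\le\{x\}$. The first three show that $x$ cannot be neglected unless $a$, $b$ and $c$ are neglected too, and this allows $c$ to be cancelled in the fourth. The reasoning takes place under a supposition, namely that $x$ is negligible. Its intermediate steps need not be entailed comparisons, which is why a long argument of this kind may be impossible to cut into short ones.

## 4 THE LENGTH OF RULES

The following construction hides an arbitrary derivation under such a supposition. Let $S=W\cup\{u,x\}$, where $W$ is non-empty and $u,x$ are two further states. For $H\subseteq T(W)$, put
$$\Gamma_H=\{h+e_x:h\in H\}\cup\{e_x-e_u\}.$$
Let $G_H$ consist of the vectors of $T(S)$ that are non-negative or above a member of $\Gamma_H$. Vectors of the second kind have value $1$ at $x$, so the sum of two of them is never in $T(S)$. It follows that $G_H$ is a proper and pointed cone.

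**Definition 4** *The preference structure $\Pi_H$ accepts $f\le_E g$ iff its vector is in $G_H$, except that it rejects it when $E=\{u,x\}$ and the vector is $e_x-e_u$. Its relation on events is denoted $R_H$.*

Thus $R_H$ is a one-level g.q.p. from which the single comparison $\{u\}\le\{x\}$ has been deleted. Whether the deletion can be explained by unanimity depends on $H$.

**Lemma 4** *If $W$ is null in the cone on $W$ generated by $H$, then $R_H$ entails $\{u\}\le\{x\}$, and so is not an intersection of g.q.p.s.*

**Proof:** Apply Theorem 1 with $U=S$. Property 1 holds because $R_H$ contains $W\cup\{u\}\le W\cup\{x\}$. Each $h+e_x$ is the vector of a comparison of $R_H$. Once $u$ and $x$ are null, the cone therefore contains $H$, and all of $S$ is null. ∎

**Lemma 5** *If $H$ is contained in a proper cone $C$ on $W$, then $\Pi_H$ is the unanimity of two layered models:*

- *$M_1$, with the single level $S$ and the cone $G_H$;*
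- *$M_2$, with first level $W$ and cone $C$, and second level $\{u,x\}$ with weights $2$ for $u$ and $1$ for $x$.*

**Proof:** $M_1$ accepts exactly the preferences with vector in $G_H$. Let $f\le_E g$ have vector $v\in G_H$. If $E$ meets $W$, then $M_2$ accepts it, since the restriction of $v$ to $W$ is non-negative or above a member of $H$. If $E\subseteq\{u,x\}$, then $v$ is non-negative or equal to $e_x-e_u$. In the first case $M_2$ accepts it. In the second case $E=\{u,x\}$ and $M_2$ rejects it. ∎

We now need a set $H$ that makes every state null, but only through the joint use of exponentially many of its members. Its vectors will carry a code word back and forth between two blocks of states, changing it each time. Any attempt to add them in the wrong order will produce a coordinate equal to $2$. The code words are a robust form of the independent sets of [Kleitman and Spencer, 1973].

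**Lemma 6** *Let $n\ge20$ and $|W|=n-2$. There are an integer $N\ge2^{n/2}/n^5$ and a set $H\subseteq T(W)$ of non-zero vectors such that:*

1. *$W$ is null in the cone generated by $H$;*
2. *every subset of $H$ with fewer than $N$ members is contained in a proper and pointed cone on $W$.*

**Proof:** Let $d=\lfloor(n-8)/4\rfloor\ge3$. Split $W$ into blocks $Y_0,Y_1,Y_2$ with $|Y_1|=|Y_2|=2d$, so that $|Y_0|\ge6$.

Choose a maximal family $P_1,\dots,P_N$ of $d$-element subsets of $\{1,\dots,2d\}$ with $3\le|P_i\cap P_j|\le d-3$ for $i\ne j$. Each member excludes at most $2\big(1+d^2+\binom d2^2\big)\le d^4$ subsets, itself included. Hence
$$N\ \ge\ \frac{\binom{2d}{d}}{d^4}\ \ge\ \frac{4^d}{(2d+1)d^4}\ \ge\ \frac{2^{(n-11)/2}}{(n/2)(n/4)^4}\ \ge\ \frac{2^{n/2}}{n^5}.$$

For $1\le i\le N$, let $\sigma_i$ be supported on $Y_1$ if $i$ is odd and on $Y_2$ if $i$ is even. It has value $1$ on the copy of $P_i$ in that block and $-1$ on the rest of the block. Let $\sigma_0$ be supported on $Y_0$, with values $\pm1$ there, each taken at least three times. By the choice of the $P_i$:

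$(*)$ *If $\sigma_i$ and $\sigma_j$ lie on the same block and $\alpha,\beta\in\{1,-1\}$, then $\alpha\sigma_i+\beta\sigma_j$ has value $2$ at three or more states, unless $i=j$ and $\alpha=-\beta$.*

Put $\tau=\sigma_0-\sigma_N$ and
$$H=\{\sigma_{i+1}-\sigma_i:0\le i<N\}\ \cup\ \{\tau-e_s:s\in W,\ \tau(s)\ge0\}.$$
These are non-zero vectors of $T(W)$. By $(*)$, the first $N$ of them are distinct.

*Proof of 1.* Each $\sigma_i-\sigma_0$ is in $T(W)$, and so, by induction on $i$, in the cone generated by $H$. In particular $-\tau$ is in this cone. Adding $\tau-e_s$, we see that every state with $\tau(s)\ge0$ is null. By Lemma 1 the cone contains $\tau$, and also the vector obtained from $\tau$ by setting its positive coordinates to zero. The remaining states are therefore null too.

*Proof of 2.* Let $H'\subseteq H$ have fewer than $N$ members. It omits $\sigma_{k+1}-\sigma_k$ for some $0\le k<N$. Order the indices by
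$$k+1\prec k+2\prec\dots\prec N\prec0\prec1\prec\dots\prec k .$$
Say that a pair $i\prec j$ *wraps* if $i>k\ge j$. For $i\prec j$, the *arcs from $i$ to $j$* are the integer vector $\sigma_j-\sigma_i$ and, if the pair wraps, all the vectors $\sigma_j-\sigma_i-e_s$ with $s\in W$. Let $C$ consist of the vectors of $T(W)$ that are non-negative or above an arc. Then $H'\subseteq C$.

Suppose $v\in T(W)$ is above an arc from $i$ to $j$. By $(*)$, $\sigma_i$ and $\sigma_j$ lie on different blocks. Since $\sigma_j$ has value $1$ at three or more states, $v$ has a positive coordinate.

Suppose also that $w\in T(W)$ is above an arc from $i'$ to $j'$, and that $v+w\in T(W)$. Each of the two arcs involves two of the three blocks, so they have a block in common. Unless $j=i'$ or $j'=i$, property $(*)$ shows that $\sigma_j-\sigma_i+\sigma_{j'}-\sigma_{i'}$ has value $2$ at three states of that block. The terms $-e_s$ lower at most two of these values, contradicting $v+w\in T(W)$.

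By symmetry we may thus assume $j=i'$, so that $i\prec j\prec j'$. At most one of the two pairs wraps, and if one does, so does $i\prec j'$. The sum of the two arcs is therefore an arc, and $v+w$ is above it.

Adding a non-negative vector to a member of $C$ causes no difficulty, so $C$ is a cone. It is proper because each non-zero member has a positive coordinate. If $v\ne0$ and $v,-v\in C$, then neither is non-negative, so both are above arcs. Their sum $0$ would then be above an arc, which is impossible. Hence $C$ is pointed. ∎

**Theorem 2** *On a set of $n$ states, the valid rules with at most $3^n$ premises form a complete set. If $n\ge20$, every complete set of valid rules contains a rule with at least $2^{n/2}/n^5$ premises.*

**Proof:** Suppose $K$ entails $A\le B$, and take $U$ as in Theorem 1. For each vector of $K_U$, keep one comparison of $K$ inside $U$ that has this vector. At most $3^n$ comparisons are kept, and by Theorem 1 they entail $A\le B$.

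For the lower bound, take $H$ and $N$ from Lemma 6. By Lemma 4, $R_H$ is not an intersection of g.q.p.s. We show that it is closed under every valid rule with fewer than $N$ premises.

Let $K\subseteq R_H$ and $|K|<N$. Membership of a comparison in $R_H$ is witnessed by at most one member of $H$. So $K\subseteq R_{H'}\subseteq R_H$ for some $H'\subseteq H$ with $|H'|<N$. By Lemmas 6, 5 and 2, $R_{H'}$ is an intersection of two g.q.p.s. Everything entailed by $K$ therefore lies in $R_{H'}$, and hence in $R_H$. ∎

Notice that the models used in the lower bound have at most two levels. A single degree of negligibility is enough to force exponential length.

## 5 FIRST-ORDER POSTULATES

Theorem 2 leaves open the possibility of a postulate of another form, for example one asserting that certain events exist. By a *first-order postulate* we mean a sentence whose variables range over events, built from equality, the Boolean operations and the ternary predicate $1_A\le_E1_B$, with arbitrary connectives and quantifiers. States may be referred to as atoms. Each of (Q1)–(Q6) is of this form, and so is every first-order sentence about the relation on events.

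We shall show that such a postulate cannot compare the lengths of two chains of doublings. For $p,q\ge1$, let $W$ be the union of disjoint pairs $A_i=\{a_i,a_i'\}$, for $0\le i\le p$, and $B_j=\{b_j,b_j'\}$, for $0\le j\le q$. Let $H(p,q)$ consist of the vectors of the comparisons
$$B_0\le A_0,\qquad A_p\le B_q,$$
$$A_i\le\{s\}\quad(i<p,\ s\in A_{i+1}),\qquad\{t\}\le B_j\quad(j<q,\ t\in B_{j+1}).$$
The first chain starts at least as high as the second and at least doubles at each step. The second at most doubles, and yet ends at least as high as the first.

**Lemma 7** *If $p>q$, then $R_{H(p,q)}$ is not an intersection of g.q.p.s.*

**Proof:** Write $A\sqsubseteq B$ if $1_B-1_A$ is in the cone generated by $H(p,q)$. This relation is transitive and extends inclusion. We have $B_0\sqsubseteq A_0$. If $B_j\sqsubseteq A_j$ and $j<q$, then
$$\{b_{j+1}\}\sqsubseteq B_j\sqsubseteq A_j\sqsubseteq\{a_{j+1}\},$$
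and likewise $\{b'_{j+1}\}\sqsubseteq\{a'_{j+1}\}$. Adding the two vectors gives $B_{j+1}\sqsubseteq A_{j+1}$. So $B_j\sqsubseteq A_j$ for all $j\le q$.

Also, $A_i\sqsubseteq\{s\}$ for all $i<p$ and $s\in A_p$. Hence $A_p\sqsubseteq B_q\sqsubseteq A_q\sqsubseteq\{s\}$ for both states $s$ of $A_p$, which makes $A_p$ null. Then every $A_i$ is null, and so is every $B_j$. Lemma 4 applies. ∎

**Lemma 8** *If $p=q$, then $\Pi_{H(p,q)}$ is the unanimity of finitely many numerical models, each with at most two levels.*

**Proof:** Write $H$ for $H(p,p)$. Give the states of $A_i$ and $B_i$ the weight $2^i$. These weights satisfy all the comparisons defining $H$, so Lemma 5 applies with a numerical $M_2$. It remains to express $M_1$ as a unanimity of one-level numerical models. For this it suffices to find, for each $v\in T(S)-G_H$, positive weights $\mu$ with $\mu\cdot v<0$ and $\mu\cdot\gamma\ge0$ for all $\gamma\in\Gamma_H$.

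Suppose there are not even non-negative weights of this kind. By Farkas' lemma, $v$ is above a combination $\sum\lambda_\gamma\gamma$ of members of $\Gamma_H$, with $\lambda_\gamma\ge0$. The coordinate $x$ shows that $\sum\lambda_\gamma\le1$. Since $v\notin G_H$, it has value $-1$ at some state $s$. It follows that $\sum\lambda_\gamma=1$, and that every $\gamma$ with $\lambda_\gamma>0$ has value $-1$ at $s$.

By inspection, the sets on which two members of $\Gamma_H$ are negative are equal or disjoint. So all $\gamma$ with $\lambda_\gamma>0$ are negative on the same set. Outside this set, $v$ is non-negative, and it is positive, hence equal to $1$, wherever one of these $\gamma$ is positive. Thus $v$ is above each of them, contradicting $v\notin G_H$.

Non-negative weights therefore exist. To make them positive, add a small multiple of the weights that give $|S|$ to $x$ and $1$ to every other state. ∎

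We use the theorem of [Büchi, 1960] and [Elgot, 1961]: the finite words that satisfy a given monadic second-order sentence, about the order of positions and the letters they carry, are those accepted by some finite automaton.

**Theorem 3** *Suppose a finite set of first-order postulates holds in every unanimity of finitely many numerical models, with at most two levels each, on a finite set of states. Then it holds in some finite preference structure whose relation on events is not an intersection of g.q.p.s. This structure is not the unanimity of any family of structures satisfying (Q1)–(Q6).*

**Proof:** Let $\Phi$ be the conjunction of the postulates. Represent the states of $\Pi_{H(p,q)}$ on the word $\mathsf a^{p+1}\mathsf b^{q+1}\mathsf c$, two states to a position. The positions carry, in order, the pairs
$$A_0,\dots,A_p,\ B_0,\dots,B_q,\ \{u,x\}.$$
An event is coded by two sets of positions, one for each member of a pair. Boolean operations act separately on the two sets.

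Apart from the last position, a member of $\Gamma_{H(p,q)}$ involves at most two positions. They are two consecutive positions with the same letter, or the first $\mathsf a$ and the first $\mathsf b$, or the last $\mathsf a$ and the last $\mathsf b$. Its values there follow one of a fixed finite list of patterns. Moreover, the value of $(1_B-1_A)1_E$ at a state is determined by the membership of that state in $A$, $B$ and $E$. Hence Definition 4, including its exception, is expressed by one formula about the codes of $A$, $B$ and $E$, independent of $p$ and $q$.

Substitute this formula in $\Phi$, and replace each quantifier over events by two quantifiers over sets of positions. We obtain a monadic second-order sentence that holds in $\mathsf a^{p+1}\mathsf b^{q+1}\mathsf c$ iff $\Phi$ holds in $\Pi_{H(p,q)}$. Take a finite automaton for it.

By Lemma 8, the automaton accepts $\mathsf a^{q+1}\mathsf b^{q+1}\mathsf c$ for every $q\ge1$. For large $q$, an accepting run contains a loop within the letters $\mathsf a$. Repeating the loop, we find $p>q$ such that $\Phi$ holds in $\Pi_{H(p,q)}$. Lemma 7 gives the first claim. The second follows because the relation on events of a structure satisfying (Q1)–(Q6) is a g.q.p. ∎

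**Corollary 1** *No finite set of first-order postulates characterizes, on finite sets of states, the unanimities of structures satisfying (Q1)–(Q6). The same holds for the intersections of g.q.p.s, and for every subclass of them that contains the relations on events of all finite unanimities of numerical models.*

## 6 FURTHER RESULTS

### 6.1 HESITATION BETWEEN TWO MEASURES

Lemma 8 puts no fixed bound on the number of models. For universal sentences, two are enough. One is not, since Definition 1 is itself a universal sentence true in every numerical model.

We use Dirichlet's theorem: for reals $\alpha_1,\dots,\alpha_l$ and an integer $Q\ge1$, there are integers $t,\nu_1,\dots,\nu_l$ with $1\le t\le Q^l$ and $|t\alpha_j-\nu_j|<1/Q$ for all $j$. Its use for rounding weights follows [Frank and Tardos, 1987].

**Theorem 4** *Consider a universal first-order sentence in the Boolean operations and the relation $\le$ on events. If it holds in every unanimity of two numerical models on a finite set of states, then it holds in some finite relation that is not an intersection of g.q.p.s.*

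**Proof:** Suppose the sentence has $d\ge1$ variables. Put $k=2^d$ and $M=4(2k)^k$. Let $W=\{s_M,\dots,s_{2M+1}\}$, with weights $\mu(s_i)=i$ and $\mu(u)=\mu(x)=1$. Let $R$ consist of all comparisons $A\le B$ with $\mu(A)\le\mu(B)$, except $\{u\}\le\{x\}$.

The relation $R$ contains $R_H$ for $H=\{h\in T(W):\mu\cdot h\ge-1\}$. Writing $\sqsubseteq$ for the cone generated by $H$, we have $\{s_{i+1}\}\sqsubseteq\{s_i\}$ for $M\le i\le 2M$, and therefore
$$\{s_M,s_{M+1}\}\sqsubseteq\{s_{2M+1}\}\sqsubseteq\{s_{M+1}\}.$$
So $s_M$ is null, and then all of $W$ is. By Lemma 4, $R$ entails $\{u\}\le\{x\}$ and is not an intersection of g.q.p.s.

Any $d$ events generate a subalgebra with at most $k$ atoms. Regarding these atoms as states, it suffices to show that $R$ restricts to the unanimity of two numerical models. If the subalgebra does not contain both $\{u\}$ and $\{x\}$, take the one-level model $\mu$ twice.

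Otherwise its remaining atoms $Z_1,\dots,Z_l$ partition $W$, and $l<k$. Apply Dirichlet's theorem with $\alpha_j=\mu(Z_j)/M\ge1$ and $Q=2k$. The integers $\nu_j$ are positive. Let $A\le B$ be a comparison of $R$ in the subalgebra, and let $h_j$ be the value of its vector on $Z_j$. Then $\sum h_j\mu(Z_j)\ge-2$, so
$$\sum_j h_j\nu_j\ \ge\ -\frac{2t}{M}-\frac{l}{2k}\ >\ -1 .$$
The sum is an integer, hence non-negative.

Take the model with first level $Z_1,\dots,Z_l$, weighted by the $\nu_j$, and second level $u,x$, weighted $2,1$. It accepts every comparison of $R$ in the subalgebra and rejects $\{u\}\le\{x\}$. Together with the one-level model $\mu$, it gives the restriction of $R$. ∎

### 6.2 LISTS OF STRICT PREFERENCES

Lehmann's question about lists concerns strict preferences among acts. Definition 2 extends to such statements, validity now referring to all structures that satisfy (Q1)–(Q6). It also extends to strict comparisons $A<B$ of events. Call a set of valid rules complete for a kind of statement if, from any list of that kind, it derives every entailed statement of that kind.

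**Theorem 5** *Let there be $n\ge20$ states. Consider rules whose premises and conclusions are all preferences among two-valued acts, or all comparisons of events. Allow weak statements only, strict statements only, or both. In each of these six cases, every complete set of valid rules contains a rule with at least $2^{n/2}/n^5$ premises.*

**Proof:** Take $H$ and $N$ from Lemma 6, and regard comparisons of events as special preferences. For $H'\subseteq H$, let $\Sigma_{H'}$ contain the statements $f\le_E g$ accepted by $\Pi_{H'}$. For each of them, with vector $v$, let it also contain $f<_E g$ if $v$ does not vanish on $W$, or if $v\ne0$ and $E\subseteq\{u,x\}$.

If $|H'|<N$, Lemma 5 applies with the pointed cone of Lemma 6. Since $G_{H'}$ is pointed too, $\Sigma_{H'}$ is exactly the set of weak and strict statements true in both $M_1$ and $M_2$. As in Theorem 2, it follows that in each case the allowed statements of $\Sigma_H$ are closed under valid rules with fewer than $N$ premises.

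The weak comparisons of $\Sigma_H$ entail $\{u\}\le\{x\}$, which is not in $\Sigma_H$. It remains to treat strict statements alone. We claim that the strict comparisons of $\Sigma_H$ entail $W<W\cup\{x\}$, which is not in $\Sigma_H$ either.

Let a g.q.p. satisfy them, and put $U=W\cup\{x\}$. Each $h\in H$ is non-zero, so $\Sigma_H$ contains a strict comparison inside $U$ with vector $h+e_x$. By Lemma 3 these vectors lie in $C_U$. If $U\le W$, then $x$ is null in $C_U$. Hence $H\subseteq C_U$, all of $U$ is null, and $U\le\emptyset$. This contradicts the statement $\emptyset<\{x\}$ of $\Sigma_H$. So $W<U$. ∎

Two questions remain open. Theorem 2 places the base of the exponential between $\sqrt2$ and $3$, and we do not know its value. Nor do we know whether Theorem 3 stays true when its hypothesis is restricted to unanimities of two numerical models.
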